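\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\vol}{vol}

\title{A sharp transition in echo index for slow random switching\\ between complex attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The echo index counts the asymptotic responses of an input-driven system. We study it, without requiring uniform attraction, for random switching between maps whose attractors may be periodic, quasiperiodic or chaotic and may straddle each other's basins. The maps are $C^2$ local diffeomorphisms in any dimension, with hyperbolic periodic orbits, finitely many attractors and exponential large deviation bounds. They are put in general position by almost any small changes of coordinates. Each symbol is repeated a minimum number of times and then a geometric number of further times. The mean of this further number is large and at least comparable to the minimum, and any maximum is much larger still. We show that the long-term behaviour of every initial state is then governed by a finite Markov chain on the attractors. If the chain has one closed class, it gives an explicit average $\Lambda$ of their Lyapunov exponents. For slow enough input the echo index is almost surely finite if $\Lambda<0$ and infinite if $\Lambda>0$. In the first case it is the largest number of states of which no two can be merged by an admissible input.
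\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) can compute with an input only if its response is reproducible. The echo state property \cite{Jaeger} asks for a single response, and the echo index \cite{CALP} counts the responses when there are several. Ashwin and Ceni \cite{AC} ask how this index depends on the number of times each input symbol is repeated. They consider maps whose attractors are fixed points, each lying in a basin of every other map. A slow input then selects sequences of attractors, and these give responses. They leave open the case of periodic, quasiperiodic and chaotic attractors, and they identify the obstacle. Such an attractor can robustly straddle several basins, so it does not determine the next attractor.

We treat this case for inputs with random repetitions, replacing attractor sequences by a Markov chain. Suppose that an attractor $a$ of map $i$ has physical measure $\mu_a$, an attractor $b$ of map $j$ has basin $B_b$, and symbol $j$ follows symbol $i$ with probability $Q_{ij}$. Then $b$ follows $a$ with probability $Q_{ij}\mu_a(B_b)$. Suppose this chain has a unique stationary distribution $\pi$. Let $\chi_a$ be the largest Lyapunov exponent of $a$, and let $\tau_a$ be the rescaled mean repetition of its symbol. Our main result, Theorem~\ref{thm:main}, says that the sign of
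\[
\sum_a \pi_a\tau_a\chi_a ,
\]
when this is nonzero, decides whether the echo index is finite or infinite. It holds for maps that satisfy Assumption~\ref{assum}, in almost every relative position, and for the slow inputs of Section~\ref{sec:inputs}. It needs no invariant cones, no transversality between invariant manifolds, and no noise apart from the input itself.

Suppression of chaos by a common input is familiar from numerical and mean-field studies \cite{YOC,RAS}. Slow-switching formulas for Lyapunov exponents are known for linear cooperative systems \cite{BLSS,MSS}. For nonlinear maps without invariant cones, positive exponents have been obtained with absolutely continuous noise \cite{BXY}, and for suitable finite families of area-preserving maps \cite{Chung,Potrie}. Negative exponents are known to give finitely many responses \cite{LeJan,Malicet,BM}. What we add is the determination of the exponent for multistable nonlinear maps under finite-state input.

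The formula is easy to guess by following a Lebesgue-typical point through a few switches. However, one long repetition brings the state exponentially close to a null set, and a finite-state input does not spread it out again. The trajectory might therefore remain forever among atypical points, such as those near tangencies or basin boundaries. We show that the random timing of the switches prevents this.

The rest of this section describes the inputs and the echo index. Section~\ref{sec:main} proves the general results. Section~\ref{sec:rnn} applies them to strong forcing and to an example with straddling, and Section~\ref{sec:concl} discusses their limits.

\subsection{Inputs with random repetitions}
\label{sec:inputs}

Let $X\subset\bR^n$ be a compact $n$-dimensional manifold, possibly with corners, and let $\ell$ be Lebesgue measure. We consider
\begin{equation}
\label{eq:system}
x[k+1]=F_{u[k]}(x[k]),\qquad u[k]\in\{0,\dots,M-1\},\quad M\ge2,
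\end{equation}
and write $x[k]=\Phi_k(x[0])$. The input $\bu$ is a bi-infinite sequence of \emph{blocks} of equal symbols. The symbols of successive blocks form an irreducible Markov chain with matrix $Q$, where $Q_{ii}=0$. Given the symbols, the block lengths are independent. As in \cite{AC}, a block of symbol $i$ has minimum length $m_i^-\ge1$, maximum length $m_i^+\le\infty$ and repeat probability $p_i\in(0,1)$. Its length is
\[
K=\min(m_i^-+G,\,m_i^+),\qquad \bP(G=k)=(1-p_i)p_i^k\quad(k\ge0).
\]
The properties we study are shift-invariant, so we may suppose that a block of symbol $0$ starts at time $0$.

A \emph{slow family} is a sequence of such laws, indexed by an integer $m\to\infty$, with $Q$ fixed and
\begin{equation}
\label{eq:slow}
\frac{m_i^-}{m}\to\tau_i^-,\qquad \frac1{m(1-p_i)}\to\tau_i-\tau_i^-,\qquad \frac{m_i^+}{m}\to\infty ,
\end{equation}
where $0\le\tau_i^-<\tau_i<\infty$. The mean block length is asymptotic to $\tau_i m$, and $K/m$ has uniformly exponential tails. Fix an integer $\Gamma>\max_i\tau_i^-$. We will use the following consequence of \eqref{eq:slow}.
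\begin{itemize}
\item[(K)] Given $R,c>0$, the probability that $K$ lies in a prescribed set of at least $cm$ integers in $[\Gamma m,Rm]$ is bounded below, for large $m$, by a positive constant.
\end{itemize}

\subsection{Responses and the echo index}

An \emph{entire solution} satisfies \eqref{eq:system} for all $k\in\bZ$. Two trajectories are \emph{asymptotic} if their distance tends to zero as $k\to\infty$. We define the \emph{echo index} $\cI(\bu)$ as the least number of entire solutions such that, from each initial time, Lebesgue-almost every initial state is asymptotic to one of them. If no finite number suffices we put $\cI(\bu)=\infty$.

The definition in \cite{CALP} also requires the attraction to be uniform in time. Uniformity cannot be expected when arbitrarily long chaotic blocks occur. The two definitions agree whenever the uniform index exists, and ours corresponds to the clustering of final states used in \cite{AC}.

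A \emph{cycle} is an admissible word that runs from the start of one block of symbol $0$ to the start of the next. Two states are \emph{mergeable} if finite concatenations of cycles bring them arbitrarily close together. Let $E$ be the supremum of the sizes of subsets of $X$ in which no two distinct points are mergeable. For given maps, $E$ depends on the $m_i^\pm$ and on the support of $Q$, but not on the probabilities.

\section{Conditions for finite and infinite echo index}
\label{sec:main}

\subsection{Maps with complex attractors}

For a map $f_i$ write $\cE_k(z)=k^{-1}\sum_{t<k}\delta_{f_i^t z}$, and let $d_W$ be the Wasserstein-1 distance.

\begin{assum}
\label{assum}
Each of the maps $f_0,\dots,f_{M-1}$ has the following properties.
\begin{itemize}
\item[(i)] It is $C^2$ near $X$, has invertible derivative and sends $X$ into its interior. Its periodic orbits are hyperbolic.
\item[(ii)] It has finitely many disjoint, compact, invariant, asymptotically stable sets $A_a$, $a\in\cA_i$. Each comes with its basin $B_a$, an invariant probability measure $\mu_a$ on $A_a$ and a number $\chi_a$. Either $\mu_a$ has no atoms, or $A_a$ is a periodic orbit with largest Lyapunov exponent $\chi_a<0$. In the second case we call $a$ a \emph{sink}.
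\item[(iii)] For every $\eta>0$, all $z\in X$ outside a set whose measure is exponentially small in $k$ satisfy, for some $a\in\cA_i$,
\[
d_W(\cE_k(z),\mu_a)<\eta,\qquad \left|k^{-1}\log\|Df_i^k(z)\|-\chi_a\right|<\eta .
\]
\item[(iv)] There is $c_*>0$ such that for every $q$ there is a continuous $\varphi_{i,q}:X\to[0,1]$, equal to one near all periodic points of period at most $q$ outside the sinks, with
\[
\ell\Big\{z:\int\varphi_{i,q}\,d\cE_k(z)>\tfrac12\Big\}\le e^{-c_*k}\quad\text{for all large }k.
\]
\end{itemize}
\end{assum}

\begin{remark}
Condition (iii) is a quantitative form of the requirement in \cite{AC} that the basins have full measure. Call $z$ \emph{generic for $a$} if $\cE_k(z)\to\mu_a$, which implies $z\in B_a$. Since $d_W(\cE_k,\cE_{k+1})=O(1/k)$, condition (iii) and the Borel--Cantelli lemma show that almost every $z$ is generic for some $a$. Condition (iv) says that unstable periodic orbits are left at a definite rate. It follows from (iii) if there are only finitely many periodic orbits. Estimates of both kinds are standard in hyperbolic dynamics \cite{Kifer,Young}, and we check them directly in Section~\ref{sec:example}. Unlike \cite[Assumption 2.1(iv)]{AC}, no condition relates different maps.
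\end{remark}

Fix $\kappa>0$ with $\chi_a<-3\kappa$ for all sinks. Uniformly on compact subsets of the basin of a sink we have $\cE_k\to\mu_a$, together with the usual estimates
\begin{equation}
\label{eq:sink}
\dist(f_i^kz,A_a)=O(e^{-3\kappa k}),\qquad
\|Df_i^k\|=e^{k\chi_a+o(k)},\qquad \|D^2f_i^k\|\le e^{k\chi_a+o(k)} .
\end{equation}

\subsection{General position and the attractor chain}

We take $F_i=h_i^{-1}\circ f_i\circ h_i$, where the $h_i$ are independent random diffeomorphisms near the identity. They are chosen once and do not vary in time. This moves the maps relative to each other and preserves the dynamics of each. The law of $h=(h_i)$ is a product measure, in the spirit of \cite{KH}.

Fix an integer $r\ge2$ and a smooth function $\psi$ that equals one on $[-1,1]^n$ and vanishes outside $[-2,2]^n$. A \emph{bump} of scale $s$ and centre $x_0\in2^{-s}\bZ^n$ is a map
\[
x\mapsto 2^{-(r+1)s}\,\psi(2^s(x-x_0))\,\big(\theta+\Theta(x-x_0)\big),
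\]
where $\theta$ is a vector and $\Theta$ is a matrix. We call $x_0+2^{-s}[-2,2]^n$ its \emph{support} and $x_0+2^{-s}(-1,1)^n$ its \emph{plateau}. Let $h_i$ be the identity plus the sum of all bumps of scales $s\ge s_0$ supported in the interior of $X$, with all coefficients independent and uniform on $[-1,1]$.

Then $\|h_i-\mathrm{id}\|_{C^r}=O(2^{-s_0})$. We fix any $s_0$ so large that $h_i$ is a diffeomorphism with $\|Dh_i^{\pm1}\|\le2$, and that the plateaux of each scale cover all the sets $F_i(X)$. Note that $h_i(X)=X$. ``Almost every $h$'' refers to this law.

Let $\hat X=X\times S^{n-1}$, with its natural volume. For a local diffeomorphism $g$ put $\hat g(x,w)=(g(x),Dg(x)w/|Dg(x)w|)$. Choose $L\ge2$, independent of $h$, that strictly bounds the norms of the inverse derivatives of $f_i,F_i,h_i^{\pm1}$ and the Lipschitz constants of these maps, their derivatives and their lifts to $\hat X$. The randomness enters through the following property.
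\begin{itemize}
\item[(D)] Let $x$ lie in the plateau of a bump of $h_j$ of scale $s$. Given the coefficients of all other bumps, $\hat h_j(x,w)$ has density $O(2^{2n(r+1)s})$.
\end{itemize}
Indeed, $Dh_j(x)w$ depends only on $\Theta$, has norm at most $2$ and has density $O(2^{n(r+1)s})$. Given $\Theta$, the point $h_j(x)$ is uniform on a cube of side $2^{1-(r+1)s}$.

Write $A_a^h,B_a^h,\mu_a^h$ for the objects belonging to $F_i$, and $\Pi$ for the finite set of all points on sinks of all the $F_i$. Let $\Per_q(F_i)$ be the finite set of periodic points of period at most $q$. By (D) and Fubini's theorem, almost every $h$ has the following properties for all $i\ne j$. Every periodic point of $F_i$ is generic for an attractor of $F_j$ and is not on a sink of $F_j$. Also, the basins of $F_j$ have full measure for each $\mu_a^h$ with $a\in\cA_i$. We consider only such $h$. Then
\begin{equation}
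\label{eq:chain}
P(a,b)=Q_{ij}\,\mu_a^h(B_b^h),\qquad a\in\cA_i,\ b\in\cA_j,
\end{equation}
is a stochastic matrix on the disjoint union $\cA$ of the $\cA_i$. We call it the \emph{attractor chain}. Put $\tau_a=\tau_i$ for $a\in\cA_i$. Let $\Lambda_-$ and $\Lambda_+$ be the minimum and maximum of
\begin{equation}
\label{eq:Lambda}
\Lambda(\pi)=\frac{\sum_a\pi_a\tau_a\chi_a}{\sum_a\pi_a\tau_a}
\end{equation}
over the stationary distributions $\pi$ of $P$. They coincide if $P$ has one closed class.

\subsection{Typical behaviour after a switch}

Accuracies $\eta,\delta$ will be positive rational numbers smaller than $1/2$ and smaller than a third of the distance between any two attractors of the same map. Put $J=\bZ\cap[\eta m,m/\eta]$. We say that $\zeta=(z,v)\in\hat X$ is \emph{$\eta$-good} for $f_j$, of \emph{type} $a\in\cA_j$, if for all $k\in J$:
\begin{itemize}
\item[(G1)] $d_W(\cE_k(z),\mu_a)<\eta$;
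\item[(G2)] $\log\|Df_j^k(z)\|<k(\chi_a+\eta)$;
\item[(G3)] $\log|Df_j^k(z)v|>k(\chi_a-\eta)$;
\item[(G4)] $\dist(f_j^kz,A_a)<\eta e^{-\kappa k}$, if $a$ is a sink.
\end{itemize}
The type is unique by (G1). This notion depends on $m$ but not on $h$.

\begin{lem}
\label{lem:good}
The set of pairs that are not $\eta$-good has volume exponentially small in $m$.
\end{lem}

\begin{proof}
Apply (iii) with an accuracy $\eta'\le\eta/2$ to all $k\in[\eta m/3,m/\eta]$. For large $m$ the attractor $a$ is the same for all these $k$, since consecutive empirical measures are close. This gives (G1) and (G2). If $a$ is a sink and $k\in J$, the orbit comes within $\eta'$ of $A_a$ by time $k/2$. For small $\eta'$, (G4) then follows from \eqref{eq:sink}. Finally, for any matrix $S\ne0$ the proportion of unit vectors with $|Sv|\le e^{-k\eta/2}\|S\|$ is $O(e^{-k\eta/2})$. This gives (G3).
\end{proof}

Random timing does little to move a state that is close to a sink, so we must look ahead through consecutive visits to sinks. A \emph{schedule} is a list $(j_1,k_1),\dots,(j_d,k_d)$ with $d\le1/\eta$, $j_{t+1}\ne j_t$ and $k_t\in J$. Starting from $\zeta_1=\zeta$ it produces the pairs
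\[
\zeta_{t+1}=(z_{t+1},v_{t+1})=\hat h_{j_{t+1}}\hat h_{j_t}^{-1}\hat f_{j_t}^{\,k_t}(\zeta_t).
\]
We call $\zeta$ \emph{$\eta$-safe} for $j$ if, for every schedule with $j_1=j$, each $\zeta_t$ is $\eta$-good for $f_{j_t}$, up to and including the first whose type is not a sink (or up to $t=d$ if there is none). Both goodness and safety become stronger as $\eta$ decreases. We need two further properties.
\begin{itemize}
\item[(S1)] There is $C=C(\eta)$ such that, for large $m$, every pair within $e^{-Cm}$ of an $\eta/2$-safe pair is $\eta$-safe. This holds because a schedule lasts at most $m/\eta^2$ steps, so all the quantities in (G1)--(G4) have Lipschitz constants $e^{O(m)}$.
\item[(S2)] The $\eta$-safe set is unchanged if $h$ is altered outside the $e^{-\kappa\eta m}$-neighbourhood of $\Pi$. Indeed, by (G4), every switch that is examined takes place in this neighbourhood.
\end{itemize}

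\begin{lem}
\label{lem:safe}
For almost every $h$ and every $\eta$, the set of pairs that are not $\eta$-safe has volume exponentially small in $m$.
\end{lem}

\begin{proof}
A \emph{gate} is a pair $e=(y,j)$, where $y$ lies on a sink of some $F_i$ with $i\ne j$. For each gate choose a bump of $h_j$ that has $y$ in its plateau and no other point of $\Pi$ in its support. Varying the coefficients of these bumps does not change $h_i$ near the sinks of $F_i$, so it does not change $\Pi$. There are countably many choices of bumps. By Fubini's theorem we may therefore freeze all other coefficients and prove the claim for Lebesgue-almost all values of the parameters
\[
\theta_e=h_j(y),\qquad \Theta_e=Dh_j(y).
\]
Near $y$, the map $h_j$ depends only on the parameters of $e$.

By Lemma~\ref{lem:good} it remains to consider those $\zeta$ for which, in some schedule, $\zeta_1,\dots,\zeta_s$ are good of sink type and $\zeta_{s+1}$ is not good. For $t\le s$, switch number $t$ takes place at a point $x_t$ within $e^{-\kappa\eta m}$ of some $y_t\in\Pi$. It uses the gate $e_t=(y_t,j_{t+1})$. The number of schedules and gate sequences is polynomial in $m$, and our estimates will be uniform, so we fix one of each.

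\emph{Case 1: $e_s\notin\{e_1,\dots,e_{s-1}\}$.} The trajectory up to its arrival at the last gate does not depend on the parameters of $e_s$. By (D) and Lemma~\ref{lem:good}, for each $\zeta$ the event occurs for an exponentially small set of parameters. Integrate over $\zeta$, sum over schedules, and apply Markov's inequality and the Borel--Cantelli lemma. For almost all parameters, the set of such $\zeta$ is exponentially small.

\emph{Case 2: $e_s$ has been used before.} Fix the $\theta_e$ so that each lies in a basin of the corresponding map, as almost all values do. For $t\le s$ the point $z_{t+1}$ is within $2e^{-\kappa\eta m}$ of $\theta_{e_t}$, so for large $m$ they lie in the same basin. This is the basin of a sink for $t<s$, and hence also for $t=s$. By \eqref{eq:sink}, $\zeta_{s+1}$ satisfies (G1), (G2) and (G4). So (G3) fails at some time in $J$, which we take as $k_{s+1}$.

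Put $S_t=Df_{j_{t+1}}^{k_{t+1}}(\theta_{e_t})$, $\bar S_t=S_t/\|S_t\|$ and $H_t=Dh_{j_t}(y_t)^{-1}$. Let $w$ be the unit vector arriving at $x_1$. None of these depends on the matrices $\Theta_e$. Consider the vector-valued polynomial
\[
Y(\Theta)=\bar S_s\Theta_{e_s}H_s\,\bar S_{s-1}\Theta_{e_{s-1}}\cdots H_2\,\bar S_1\Theta_{e_1}w .
\]
The actual image of $w$, divided by $\prod_t\|S_t\|$, is the same product with the derivatives evaluated at $z_{t+1}$ and $x_t$. By \eqref{eq:sink} this changes each factor by at most $e^{-\kappa\eta m+o(m)}$. The failure of (G3) bounds the norm of the actual product by $e^{-\eta^2m+o(m)}$. Hence $|Y(\Theta)|$ is exponentially small.

The polynomial $Y$ is not zero. Indeed, if every $\Theta_e$ equals $vv'^{\,T}$, then
\[
Y=\bar S_sv\,\langle v',w\rangle\prod_{t<s}\langle v',H_{t+1}\bar S_tv\rangle ,
\]
which is nonzero for generic $v,v'$. This holds for all matrices $\bar S_t$ of norm one and all unit vectors $w$. By compactness, the supremum of $|Y|$ on a fixed box containing the possible values of $\Theta$ is uniformly bounded below.

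The Remez inequality \cite{BG} states that a real polynomial of degree at most $s$ is smaller in modulus than $\epsilon$ times its supremum on a proportion $O(\epsilon^{1/s})$ of a box. So for each $\zeta$ the event occurs for an exponentially small set of $\Theta$. We conclude as in Case 1.
\end{proof}

The next lemma turns a bound on volume into a statement about \emph{every} orbit. The count behind it, with many independent conditions on a point that has few degrees of freedom, is borrowed from embedding theory \cite{SYC}.

\begin{lem}
\label{lem:sample}
Given $c,C,R,\delta>0$ there are an integer $q$ and a number $\gamma>0$ with the following property. Let $U_m,U_m'\subset\hat X$ depend measurably on $h$. Suppose that, for large $m$, the set $U_m'$ contains the $e^{-Cm}$-neighbourhood of $U_m$ and is unchanged when $h$ is altered outside the $e^{-cm}$-neighbourhood of $\Pi$. Then the following holds for almost every $h$ and all large $m$ with $\vol U_m'\le e^{-cm}$. For all $i\ne j$, all $(x,w)\in\hat X$ and every interval $I$ of positive integers with $q\le|I|\le Rm$, at most $\delta|I|$ times $k\in I$ satisfy both
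\begin{equation}
\label{eq:both}
\hat h_j\hat F_i^k(x,w)\in U_m\qquad\text{and}\qquad \dist(F_i^kx,\Per_q(F_i))\ge e^{-\gamma m}.
\end{equation}
\end{lem}

\begin{proof}
Replacing $(x,w)$ by an iterate, we may suppose that $I\subset[1,Rm]$. Put
\[
\gamma=\frac{c}{8n(r+1)},\qquad \rho=e^{-2\gamma m},\qquad C'=C+c+R\log L+1,
\]
and fix an integer $N>4nC'/c$. We claim that the points $F_i^kx$ for which the first condition in \eqref{eq:both} holds can be covered by $N+|\Pi|$ balls of radius $\rho$.

Otherwise $N$ of them, at times $k_1,\dots,k_N$, are at distance at least $\rho$ from each other and from $\Pi$. Take an $e^{-C'm}$-net of $\hat X$, independent of $h$, with $O(e^{2nC'm})$ points. For the net point $(x',w')$ nearest to $(x,w)$, the following event occurs:
\begin{quote}
$\vol U_m'\le e^{-cm}$; the points $x_t=F_i^{k_t}x'$ are at distance at least $\rho/2$ from each other and from $\Pi$; and $\hat h_j\hat F_i^{k_t}(x',w')\in U_m'$ for all $t\le N$.
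\end{quote}
We estimate its probability for a fixed net point and fixed times. Condition on all $h_l$ with $l\ne j$, which determines the pairs $\hat F_i^{k_t}(x',w')$. Let $s$ be the least scale with $2^{-s}\le\rho/(100\sqrt n)$. For each $t$ choose a bump of $h_j$ of this scale with $x_t$ in its plateau, and condition on all other bumps.

Suppose the event occurs for some value of the remaining coefficients. Then the $N$ supports are disjoint and miss the $e^{-cm}$-neighbourhood of $\Pi$, so $U_m'$ is the same for all values. By (D) the $N$ image pairs are independent, with densities $O(e^{cm/2})$. The event therefore has probability $O(e^{-cmN/2})$. Summing over net points and times gives $O(m^Ne^{2nC'm-cmN/2})$, which is summable in $m$. The Borel--Cantelli lemma proves the claim.

Take $q\ge2(N+|\Pi|)/\delta$. Suppose two times $k<k'\le k+q$ give points in the same ball. Then $F_i^{k'-k}$ moves $F_i^kx$ by at most $2\rho$. Its fixed points are nondegenerate, so $F_i^kx$ is within $O(\rho)$ of $\Per_q(F_i)$. For large $m$ the second condition in \eqref{eq:both} then fails at $k$. Each ball thus accounts for at most $|I|/q+1\le2|I|/q$ of the times satisfying \eqref{eq:both}.
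\end{proof}

The conclusion survives if $q$ is increased or $\gamma$ is decreased. We use it, with rational parameters, for two countable collections of sets. From now on we fix an $h$ for which Lemma~\ref{lem:safe} and all these applications hold. This choice does not involve the input law.
\begin{itemize}
\item[(A)] $U_m$ and $U_m'$ consist of the pairs that are not $\eta$-safe and not $\eta/2$-safe for $j$, respectively. The hypotheses follow from (S1), (S2) and Lemma~\ref{lem:safe}.
\item[(B)] $U_m$ and $U_m'$ consist of the pairs for which $\int\varphi_{j,q'}\,d\cE_{10\Gamma m}(z)$ exceeds $3/5$ and $1/2$, respectively. By (iv) any $c\le c_*$ and $C>10\Gamma\log L$ will do. In particular, $q$ and $\gamma$ \emph{do not depend on $q'$}.
\end{itemize}

\subsection{Averaging over the attractor chain}

Fix a slow family. The \emph{state} at the start of a block is $(x,w,i)$, where $x$ is the current point, $w$ is the direction of a transported tangent vector and $i$ is the symbol of the block. These states form a Markov chain. A state is $\eta$-safe if $\hat h_i(x,w)$ is $\eta$-safe for $i$.

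Let $\cT$ be the set of sinks from which the attractor chain can reach only sinks. It is empty unless some closed class consists of sinks. For $a\in\cT\cap\cA_i$ fix a compact neighbourhood of $\Pi\cap B_a^h$ inside $B_a^h$, and call $(x,w,i)$ \emph{settled}, of type $a$, if $x$ lies in it. A state is \emph{$\eta$-regular} if it is $\eta$-safe or settled. For large $m$, a regular state satisfies (G1), (G2) and (G4), and also (G3) if $\cT=\emptyset$.

We first show that regular states follow the attractor chain.

\begin{lem}
\label{lem:step}
For every $\delta$ there is $\eta\le\delta/2$ such that the following holds for large $m$ and all $a,b\in\cA$. An $\eta$-regular state of type $a$ is followed by a $\delta$-regular state of type $b$ with probability at least $P(a,b)-\delta$.
\end{lem}

\begin{proof}
Here $o(1)$ tends to zero, uniformly in the state $(x,w,i)$, as first $m\to\infty$ and then $\eta\to0$. A geometric law is the mixture of the uniform laws on $\{0,\dots,k-1\}$ with weights $k(1-p_i)^2p_i^{k-1}$. Up to an error $o(1)$, the law of $K$ is therefore a mixture of uniform laws on intervals $[m_i^-,m_i^-+k)$ with $\sqrt\eta\,m\le k\le m/\sqrt\eta$. Apply (G1) at both ends of such an interval, using the trivial bound at the left end if $m_i^-<\eta m$. The empirical measure over the interval is within $O(\sqrt\eta)$ of $\mu_a^h$. Hence the law of $F_i^Kx$ is within $o(1)$ of $\mu_a^h$. The next symbol is $j$ with probability $Q_{ij}$, independently of $K$.

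Choose a compact $Z\subset B_b^h$ whose interior has $\mu_a^h$-measure greater than $\mu_a^h(B_b^h)-\delta/3$. Since $A_b^h$ attracts $Z$ uniformly, for large $m$ a $\delta$-regular state with symbol $j$ and point in $Z$ has type $b$. It remains to show that the next state is $\delta$-regular with probability at least $1-\delta/3-o(1)$.

If the state is settled and $K\in J$, the next state is settled. If it is $\eta$-safe of sink type and $K\in J$, the next state is $\delta$-safe, because prefixing $(i,K)$ to a schedule for $\delta$ gives a schedule for $\eta$.

Suppose finally that $a$ is not a sink. Choose $R$ so that intervals longer than $Rm$ have weight less than $\delta/6$ in the mixture. Apply (A) with accuracy $\delta$ and proportion $\delta/6$. The resulting $q$ and $\gamma$ do not depend on $\eta$. Outside an event of probability $\delta/3+o(1)$, either the next state is $\delta$-safe or $F_i^Kx$ is within $e^{-\gamma m}$ of the finite set $\Per_q(F_i)$. The latter has probability $o(1)$, because $\mu_a^h$ has no atoms.
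\end{proof}

Next we show that no state can avoid becoming regular. It is essential that the constants do not depend on the accuracy.

\begin{lem}
\label{lem:entry}
There are $t_1$ and $\beta>0$ such that, for every $\eta$, all large $m$ and every initial state, one of the next $t_1$ states is $\eta$-regular with probability at least $\beta$.
\end{lem}

\begin{proof}
Say that an event has \emph{definite probability} if, for large $m$, its probability is bounded below by a positive constant independent of $\eta$ and of the state.

Take $q_0,\gamma_0$ from (B) with $R=1$ and proportion $1/2$. We may suppose that $q_0$ is at least the period of every sink and that $\gamma_0\le\log L$. These numbers do not depend on $\eta$. Take $q,\gamma$ from (A) with accuracy $\eta$, $R=10\Gamma$ and proportion $1/10$. Fix a small compact forward invariant neighbourhood of each sink. Call a state $(x,w,i)$
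\begin{itemize}
\item \emph{spread} if $\dist(F_i^kx,\Per_q(F_i))\ge e^{-\gamma m}$ for at least a third of the times $1\le k\le10\Gamma m$;
\item \emph{captured} by the sink $a\in\cA_i$ if $F_i^{10\Gamma m}x$ lies in its chosen neighbourhood;
\item \emph{pinned} at $y$ if $|x-y|\le L^{-11\Gamma m}$, where $y\in\Per_{q_0}(F_l)$ for some $l\ne i$.
\end{itemize}

\emph{Step 1: spread states.} Fix a possible next symbol. By (A), at least $(\frac13-\frac1{10}-\frac1{10})10\Gamma m\ge m$ lengths in $[\Gamma m,10\Gamma m]$ lead to an $\eta$-safe state. By (K) this has definite probability.

\emph{Step 2: captured and pinned states.} Suppose the state is captured by $a$. Let $y\in A_a^h$ and $Q_{ij}>0$. By \eqref{eq:sink} there is a constant $R_1$ such that all lengths in $[R_1m,2R_1m]$ in one residue class modulo $|A_a|$ lead to a state pinned at $y$. So with definite probability the next state is pinned at $y$ and has symbol $j$. If $a\in\cT$, that state is settled.

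Now suppose $(x,w,i)$ is pinned at $y$. The point $y$ belongs to a fixed finite set and is generic for some $a\in\cA_i$. The orbits of $x$ and $y$ stay within $L^{-\Gamma m}$ of each other for $10\Gamma m$ steps. For large $m$, the state is therefore captured by $a$ if $a$ is a sink. Otherwise it is spread, since $\mu_a^h$ has no atoms.

If $a$ is a sink outside $\cT$, we use these two observations to follow a shortest path of the attractor chain to an attractor that is not a sink. Thus every captured or pinned state leads, with definite probability and within $|\cA|$ blocks, to a settled or spread state.

\emph{Step 3: arbitrary states.} Let $R_2$ be a large integer and put $d_k=\dist(F_i^kx,\Per_{q_0}(F_i))$.

Suppose first that $d_k<e^{-\gamma_0m/2}$ for all $k\in[2\Gamma m,R_2m]$. Then the orbit follows one hyperbolic periodic orbit throughout this interval, so
\[
d_k=O\big(e^{-\lambda\min(k-2\Gamma m,\;R_2m-k)}\big),
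\]
with $\lambda>0$ depending only on $q_0$ and the maps. We choose $R_2$, independently of $\eta$, so large that the middle $m$ times lead to pinned states. These have definite probability by (K).

Otherwise $d_k\ge e^{-\gamma_0m/2}$ for some $k$ in the interval. Since $d_{k+1}\le Ld_k$, the distance is at least $e^{-\gamma_0m}$ at each of the preceding $\lfloor\gamma_0m/(2\log L)\rfloor$ times. These all exceed $\Gamma m$. Apply (B) to them with $q'=q$, and then (K). With definite probability, the average of $\varphi_{j,q}$ over $10\Gamma m$ iterates of the next map is at most $3/5$. The next state is then captured or spread. Indeed, if it is not captured, at least $2/5$ of these iterates lie outside a neighbourhood of $\Per_q(F_j)$ that does not depend on $m$.

The three steps give the result with $t_1=|\cA|+2$.
\end{proof}

\begin{lem}
\label{lem:average}
For every $\varepsilon>0$ there are $\eta$ and $t_0$ such that the following holds for large $m$ and every initial state $(x,w,i)$. Let $\nu_a$ be the expected proportion of the first $t_0$ states that are $\eta$-regular of type $a$. Then $\sum_a|\nu_a-\pi_a|<\varepsilon$ for some stationary distribution $\pi$. If $\Psi$ is the composition over the first $t_0$ blocks and $T$ is their total length, then
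\begin{align}
\bE\log\|D\Psi(x)\|&\le(\Lambda_++\varepsilon)\,\bE T,\label{eq:upper}\\
\bE\log|D\Psi(x)w|&\ge(\Lambda_--\varepsilon)\,\bE T\qquad\text{if }\cT=\emptyset.\label{eq:lower}
\end{align}
\end{lem}

\begin{proof}
Take a small $\delta$ and the corresponding $\eta$ from Lemma~\ref{lem:step}. Choose a multiple $t_2$ of $t_1$ with $(1-\beta)^{t_2/t_1}<\delta/3$, and take $t_0>3t_2/\delta$. Applying Lemma~\ref{lem:step} $t_0$ times, we find $\eta'\le\eta$ such that an $\eta'$-regular state is followed by $t_0$ consecutive $\eta$-regular states with probability at least $1-\delta/3$. Lemma~\ref{lem:entry}, applied to $\eta'$, now gives $\sum_a\nu_a\ge1-\delta$. Lemma~\ref{lem:step} gives
\[
\nu_b\ge\sum_a\nu_aP(a,b)-3\delta .
\]
Every limit of such vectors as $\delta\to0$ is a probability vector with $\nu\ge\nu P$, and so is stationary. This proves the first claim.

Now let $o(1)$ refer to $m\to\infty$ followed by $\delta\to0$. A block that starts at a regular state of type $a$ has expected length $m(\tau_a+o(1))$, to which lengths outside $J$ contribute $o(1)m$. By (G2), the expected logarithm of the norm of its derivative is at most $m(\tau_a\chi_a+o(1))$; the change of coordinates costs at most $\log4$. If $\cT=\emptyset$, (G3) gives the matching lower bound for the growth of the transported vector. Any other block contributes $O(m)$ in expectation to each quantity. Hence
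\[
\frac{\bE T}{mt_0}=\sum_a\nu_a\tau_a+o(1),\qquad
\frac{\bE\log\|D\Psi(x)\|}{mt_0}\le\sum_a\nu_a\tau_a\chi_a+o(1),
\]
with the reverse inequality for $\bE\log|D\Psi(x)w|$ if $\cT=\emptyset$. Since $\nu$ is close to a stationary distribution, the result follows for small $\delta$.
\end{proof}

\begin{thm}
\label{thm:exponent}
Suppose Assumption~\ref{assum} holds. For almost every $h$, every slow family and every $\varepsilon>0$, the following is true for all large $m$. For every $x\in X$ and $w\ne0$, almost surely
\[
\limsup_{k\to\infty}\frac1k\log\|D\Phi_k(x)\|\le\Lambda_++\varepsilon .
\]
If no closed class of the attractor chain consists only of sinks, then almost surely
\[
\liminf_{k\to\infty}\frac1k\log|D\Phi_k(x)w|\ge\Lambda_--\varepsilon .
\]
If the stationary distribution $\pi$ is unique, then almost surely all limits of the empirical measures of the trajectory are within $\varepsilon$ of $\sum_a\pi_a\tau_a\mu_a^h/\sum_a\pi_a\tau_a$.
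\end{thm}

\begin{proof}
Divide the input into groups of $t_0$ blocks, with compositions $\Psi_t$, lengths $T_t$ and starting points $x_t$. By \eqref{eq:upper} the variables $\log\|D\Psi_t(x_t)\|-(\Lambda_++\varepsilon)T_t$ have nonpositive conditional means. Their conditional variances are bounded. The strong law for martingales gives the upper bound at the ends of groups, and $T_t=o(t)$ extends it to all times. The lower bound follows from \eqref{eq:lower} in the same way.

By (G1), the proof of Lemma~\ref{lem:average} also applies to sums of a Lipschitz function $\varphi$ along the trajectory, with $\int\varphi\,d\mu_a^h$ in place of $\chi_a$. Finitely many such functions control $d_W$ up to an error $\varepsilon/2$, which gives the last claim.
\end{proof}

\subsection{The transition in echo index}

We now pass from tangent vectors to responses. The mechanism by which local contraction gives finitely many responses goes back to \cite{LeJan,Malicet}, and we include a short proof that identifies their number. For one response the merging criterion is that of \cite{Newman}. Maximal sets without mergeable pairs are a device from synchronizing automata \cite{Trahtman}.

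\begin{thm}
\label{thm:main}
Suppose Assumption~\ref{assum} holds. For almost every $h$, every slow family and all large $m$, the following statements hold for almost every input $\bu$.
\begin{itemize}
\item[(a)] If $\Lambda_->0$ then $\cI(\bu)=\infty$. In fact, no trajectory is asymptotic to a set of initial states of positive measure.
\item[(b)] If $\Lambda_+<0$ then $\cI(\bu)=E<\infty$, and each of the $E$ responses attracts a neighbourhood of itself.
\item[(c)] If $\Lambda_+<0$ and the stationary distribution $\pi$ is unique, then
\[
\cI(\bu)\le |A_a|\,\frac{\pi(\cA_i)}{\pi_a}
\]
for every symbol $i$ with $m_i^+=\infty$ and every sink $a\in\cA_i$ with $\pi_a>0$.
\end{itemize}
\end{thm}

\begin{proof}
Fix a small $\varepsilon$ and a large $m$ in Lemma~\ref{lem:average}, and use the groups of the previous proof. For a group with composition $\Psi$ and length $T$, let $\omega_\rho(\Psi)$ be the supremum of
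\[
\left|\log\frac{|\Psi x'-\Psi x|}{|D\Psi(x)(x'-x)|}\right|
\]
over all $x\ne x'$ whose trajectories stay within $\rho$ of each other during the group. For small $\rho$ we have $\omega_\rho\le2T\log L$, and $\omega_\rho\to0$ as $\rho\to0$ for each fixed word. By dominated convergence we can fix $\rho$ so that $\bE\omega_\rho$ is as small as we wish, for every initial symbol.

(a) A closed class of sinks would give $\Lambda_-<0$, so $\cT=\emptyset$. Local diffeomorphisms on $X$ have finite fibres, so Lebesgue-almost every pair $(x,x')$ has distinct images under every word. Fix such a pair, and let $w_t$ be the direction of $x'_t-x_t$. By \eqref{eq:lower}, the variables
\[
\log|D\Psi_t(x_t)w_t|-\omega_\rho(\Psi_t)
\]
have conditional means bounded below by a positive constant. Their partial sums tend to $+\infty$ almost surely. If the trajectories were asymptotic, these variables would eventually be lower bounds for the increments of $\log|x'_t-x_t|$, which is impossible. By Fubini's theorem, for almost every input the asymptotic pairs have zero product measure. This proves (a).

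(b) Put $S_t=\sum_{s\le t}\big(\log\|D\Psi_s(x_s)\|+\omega_\rho(\Psi_s)\big)$. By \eqref{eq:upper} its increments have uniformly negative conditional means, and they have uniformly exponential tails. Thus for small $\lambda>0$ the expectation of $\exp\lambda(S_t+T_{t+1}\log L)$ decays exponentially in $t$, uniformly in $x$. So $S_t+T_{t+1}\log L\to-\infty$ almost surely, and its supremum $S^*$ over $t\ge0$ is bounded in probability, uniformly in $x$.

If $|x'-x|\le\rho e^{-S^*}$, induction shows that the distance during group $t+1$ is at most $|x'-x|\,e^{S_t}L^{T_{t+1}}$. Hence each $x$ almost surely attracts a ball around it. Moreover, there is $\rho_1>0$, independent of $x$, such that this ball has radius at least $\rho_1$ with probability at least $1/2$.

It follows that two points are mergeable exactly when some concatenation of cycles, possibly empty, brings them to distance less than $\rho_1$. The non-mergeable pairs therefore form a closed set that is preserved by cycles, and the points of any such pair are at least $\rho_1$ apart. So $E<\infty$. The space $\cK$ of $E$-point sets without mergeable pairs is compact in the Hausdorff metric $d_H$ and is preserved by cycles.

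Let $x\in X$ and $Z\in\cK$. By maximality $x$ is mergeable with a point of $Z$, and by compactness finitely many words suffice for all $(x,Z)$. So the probability that $x$ is asymptotic to a point of $Z$ has a positive lower bound. The same bound holds conditionally on any number of cycles. By L\'evy's zero--one law the probability is one. In particular, the images of any two elements of $\cK$ approach each other almost surely.

The maps $G_t$ given by successive cycles are independent and identically distributed, and they act continuously on $\cK$. Let $\varsigma$ be a stationary measure for this action. The measures $\varsigma_t=(G_0\circ\dots\circ G_{-t})_*\varsigma$ form a martingale, so they converge weakly almost surely. Reversing the order of the maps gives
\[
\bE\iint d_H\,d\varsigma_t\,d\varsigma_t
=\bE\iint d_H(G_t\cdots G_0Z,\;G_t\cdots G_0Z')\,d\varsigma(Z)\,d\varsigma(Z')\to0 .
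\]
The limit is therefore a point mass at a set $Z(\bu)\in\cK$ that depends only on the past. The next cycle maps it bijectively onto the corresponding set for the shifted input. This defines $E$ entire solutions.

Since $Z(\bu)$ is independent of the future, each of these solutions almost surely attracts a ball. By Fubini's theorem they together attract almost every initial state. The same holds from any initial time, because preimages of null sets are null. They are at least $\rho_1$ apart at the start of every cycle, so fewer than $E$ solutions cannot suffice.

(c) The basin of $a$ is the union of $|A_a|$ basins of fixed points of $F_i^{|A_a|}$. Two trajectories that lie in the same one at the start of a block of symbol $i$ can be merged by making that block long. So among the $E$ trajectories starting from a set $Z\in\cK$, at most $|A_a|$ are regular of type $a$ at any such block. Taking expectations over $t_0$ blocks and using Lemma~\ref{lem:average} gives
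\[
E(\pi_a-\varepsilon)\le|A_a|\,(\pi(\cA_i)+2\varepsilon).
\]
As $E$ is an integer, the claim follows when $\varepsilon$ is small enough.
\end{proof}

\section{Echo index transitions for RNNs and other examples}
\label{sec:rnn}

\subsection{Strong forcing of a chaotic network}

When all attractors are fixed points, \cite[Theorem 2.4]{AC} obtains echo index one from long repetitions if one map attracts the whole state space to a single point. If the other map is chaotic, we can say how long the repetitions must be.

\begin{cor}
\label{cor:strong}
Let $M=2$ and suppose Assumption~\ref{assum} holds. Suppose the only attractor of $f_0$ is a fixed point, with exponent $\chi_0$. For almost every $h$, let $b$ be the attractor of $F_1$ whose basin contains the corresponding fixed point of $F_0$. For every slow family with $m_0^+=\infty$ and all large $m$, almost surely
\[
\cI(\bu)=1\ \text{ if }\ \tau_0|\chi_0|>\tau_1\chi_b,\qquad
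\cI(\bu)=\infty\ \text{ if }\ \tau_0|\chi_0|<\tau_1\chi_b .
\]
\end{cor}

\begin{proof}
The only closed class consists of the fixed point and $b$, each with weight $1/2$. Apply Theorem~\ref{thm:main}.
\end{proof}

Consider the leaky network $f_i(x)=(1-\alpha)x+\alpha\tanh(W_rx+W_{in}u_i)$ on $[-1,1]^n$. Its derivative is invertible if $\alpha\|W_r\|<1-\alpha$. If all components of $W_{in}u_0$ are large in modulus, then $f_0$ is a contraction and $\chi_0$ is close to $\log(1-\alpha)$. Provided that $f_1$ satisfies Assumption~\ref{assum}, chaos is suppressed when the ratio of mean repetitions $\tau_0/\tau_1$ exceeds $\chi_b/|\chi_0|$. This statement concerns the network maps after almost any small changes of coordinates. It makes no claim about one prescribed set of weights.

\subsection{An attractor that straddles every basin}
\label{sec:example}

Regard $X=(\bR/\bZ)\times[-1,1]$ as an annulus in the plane, and take
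\[
f_0(\phi,y)=(g(\phi),y/100),\qquad f_1(\phi,y)=(2\phi,y/100).
\]
Here $g$ is a smooth orientation-preserving circle diffeomorphism whose fixed points are hyperbolic. It has $N\ge2$ stable fixed points, with multipliers $\lambda_1,\dots,\lambda_N>1/100$. The attractor of $f_1$ is the circle $y=0$, with Lebesgue measure and exponent $\log2$. It meets all $N$ basins of $f_0$.

We check Assumption~\ref{assum}. Conditions (i) and (ii) are clear. For $f_0$ and any $\eta>0$, all points outside an exponentially thin neighbourhood of the basin boundaries come close to a sink within $\eta k$ steps. This gives (iii), and hence (iv).

For $f_1$ the binary digits of $\phi$ are independent. A function of the first $d$ digits thus gives independent variables along each residue class of times modulo $d$. Hoeffding's inequality and approximation give (iii). For (iv), let $\varphi_{1,q}$ vanish unless the first $d$ digits agree with a sequence of period at most $q$. This event has probability at most $2^{q+1-d}$. If it occurs at more than half of the first $k$ times, it does so within some residue class. The probability of this is
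\[
O\big(2^{k/d}\,2^{(q+1-d)k/(2d)}\big),
\]
which is at most $2^{-k/4}$ when $d$ is chosen large and then $k$ is large.

\begin{cor}
\label{cor:example}
For this system let $\ell_s$ be the mass that the physical measure of $F_1$ gives to basin number $s$ of $F_0$. Put
\[
\Lambda=\frac{\tau_1\log2+\tau_0\sum_s\ell_s\log\lambda_s}{\tau_0+\tau_1}.
\]
For almost every $h$, every slow family with $m_0^+=m_1^+=\infty$ and all large $m$, the echo index is almost surely one if $\Lambda<0$ and infinite if $\Lambda>0$.
\end{cor}

\begin{proof}
The stationary distribution gives weight $1/2$ to the circle and $\ell_s/2$ to sink $s$. By Theorem~\ref{thm:main} it remains to show that $E=1$ when $\Lambda<0$.

Suppose two states are not mergeable. By Lemma~\ref{lem:average}, with positive probability both trajectories are regular at the start of some block of symbol $0$. They then lie in the basins of sinks $z,z'$ of $F_0$. Letting the length of this block tend to infinity, we find that $|F_1^kz-F_1^kz'|\ge\rho_1$ for all $k\ge m_1^-$. In particular $z\ne z'$. By (D), for each of the finitely many pairs of distinct sinks, $(h_1z,h_1z')$ has a density. Lebesgue-almost every pair comes arbitrarily close together under $f_1$, so for almost every $h$ this is a contradiction.
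\end{proof}

The threshold thus depends on the sizes of the basins as well as on the multipliers. If doubling is replaced by an irrational rotation, Assumption~\ref{assum} holds by unique ergodicity and $\log2$ is replaced by zero. Theorem~\ref{thm:main} then gives a finite index for every ratio $\tau_0/\tau_1$, and this index is at most $1/\max_s\ell_s$ when $m_0^+=\infty$.

\subsection{An obstruction without general position}

The words ``almost every $h$'' cannot be omitted. In the example take $h_0=h_1=\mathrm{id}$. Suppose the first stable fixed point of $g$ is $\phi=0$ and that $\lambda_1$ is strictly smaller than the other multipliers. Choose the repetitions so that
\[
\tau_0|\log\lambda_1|>\tau_1\log2>\tau_0\sum_s\ell_s|\log\lambda_s| .
\]
Then $\Lambda>0$. However, $(0,0)$ is fixed by both maps, and for large $m$ its Lyapunov exponents are negative. By the argument for Theorem~\ref{thm:main}(b), it almost surely attracts a neighbourhood. So the last assertion of Theorem~\ref{thm:main}(a) fails for this $h$.

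\section{Conclusions}
\label{sec:concl}

Under Assumption~\ref{assum} and in general position, straddling does not prevent a finite description of the response to slow random input. The attractor sequences of \cite{AC} become paths of the chain \eqref{eq:chain}. When this chain has one closed class, the boundary between finite and infinite echo index in the slow limit is the hyperplane $\sum_a\pi_a\tau_a\chi_a=0$ in the space of mean repetitions. On its stable side the index is $E$, which does not depend on the repeat probabilities.

Several cases remain open. We have not treated $\Lambda_-\le0\le\Lambda_+$, where rare passages between closed classes may decide the outcome. We have not treated periodic inputs, or maximum repetitions comparable to the mean. In that regime a trajectory may stay near a saddle for all admissible block lengths without becoming pinned, and Step 3 of Lemma~\ref{lem:entry} fails. The proof gives no explicit bound on how large $m$ must be. Finally, it would be valuable to obtain general position by varying only the weights of a network.

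\end{document}
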